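# ONLINE NON-MONOTONE DR-SUBMODULAR MAXIMIZATION WITH FEASIBLE QUERIES: THE OPTIMAL COEFFICIENT, BEYOND 4/9

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We characterize the optimal approximation coefficient for adversarial online maximization of nonnegative DR-submodular functions over down-closed convex sets when every query must be feasible. It is a constant $\chi_{\rm f}$ given by a variational formula, and we prove $\chi_{\rm f}\ge 57/128>0.4453$. The best published coefficient in this model is $0.4013$, and whether $4/9$ is attainable was posed as an open question. For every $\alpha<\chi_{\rm f}$, our algorithm has expected $\alpha$-regret $O_\alpha(DB\sqrt T)$, where $D$ is the diameter and $B$ bounds the gradients. This bound has no dimension factor, even with stochastic gradients and adaptive adversaries. A round uses one projection and one gradient, observed at the played action. For every $\alpha>\chi_{\rm f}$, regret remains linear until the horizon or the number of feasible queries is exponential in the dimension.

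## 1 INTRODUCTION

In online DR-submodular maximization, a learner repeatedly selects an allocation and then receives feedback on a reward function with diminishing returns. If feedback comes from deploying an allocation, only feasible allocations can be queried. We ask what fraction of the best fixed reward can be secured under this restriction.

Over down-closed convex sets, Lu et al. (2026) obtain $1/e$ with one feasible gradient per round. The coefficient was raised to $0.4013$, with regret $O(DB\sqrt{dT})$ (Anonymous, 2026; Aggarwal & Lu, 2026a). Queries throughout the cube allow $4/9$ (Aggarwal & Lu, 2026b) and $2\sqrt3-3$ (Aggarwal & Du, 2026). Aggarwal & Lu (2026a) ask whether feasible queries can reach $4/9$ or more. We identify a constant $\chi_{\rm f}>0.4453$ such that, for every $\alpha<\chi_{\rm f}$, one feasible gradient per round gives

$$\mathbb E\sum_{t=1}^T f_t(p_t)\ \ge\ \alpha\,\mathbb E\Big[\max_{o\in\mathcal K}\sum_{t=1}^T f_t(o)\Big]-O_\alpha(DB\sqrt T).\tag{1}$$

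No coefficient above $\chi_{\rm f}$ admits such a bound, even with polynomially many feasible queries and an extra polynomial factor in $d$.

**Why feasible queries are harder.** The cube-query analyses measure the harm of adding a coordinate through gradients near $\mathbf 1$. A feasible learner cannot see those gradients. An adversary therefore only has to conceal the optimum on the feasible region.

**Technical novelty: bounded weights from compactness.** We smooth a reduced objective only in directions that keep queries feasible and independent of the comparator. Diminishing returns then force the gradient to be Lipschitz in all directions. The resulting compactness yields a first-order comparison whose weights are bounded independently of $d$.

**Technical novelty: passing 4/9.** We bound $\chi_{\rm f}$ by rearranging a weighted family of points without decreasing its total value. A small part of the family is made feasible first and then helps to process the small coordinates of the remainder. This reuse supplies the gain over $4/9$.

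**Contributions.**

1. Theorem 3.4 gives a feasible first-order comparison at every coefficient below $\chi_{\rm f}$. Proposition 3.2 proves $\chi_{\rm f}\ge57/128$.
2. Theorem 5.1 gives dimension-free regret using only the gradient at the played point. Theorem 5.2 shows that the coefficient is optimal.
3. Section 6 extends the guarantee to stochastic gradients and to offline optimization.

**Relation to prior techniques.** The closest work is Chen et al. (2026), who characterize the offline cube-query threshold $\chi$. We take from them the notion of a balanced test, its duality with comparisons, and the device of grouping small coordinates while omitting an intermediate scale. Their tests are balanced on the whole diagonal, and their algorithm may query infeasible points. Appendix A gives further attributions.

**Table 1:** Online guarantees with one gradient per round. The last two rows use a stronger oracle.

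| Queries | Reference | Coefficient | Regret |
|---|---|---|---|
| In $\mathcal K$ | Lu et al. (2026) | $1/e$ | $O(DB\sqrt T)$ |
| In $\mathcal K$ | Anonymous (2026); Aggarwal & Lu (2026a) | $0.4013$ | $O(DB\sqrt{dT})$ |
| At the action | **This work** | any $\alpha<\chi_{\rm f}$ (optimal), including $\mathbf{0.4453}$ | $O_\alpha(DB\sqrt T)$ |
| In the cube | Aggarwal & Lu (2026b) | $4/9$ | $O(DB\sqrt{dT})$ |
| In the cube | Aggarwal & Du (2026) | $2\sqrt3-3$ | $O(DB\sqrt{dT})$ |

## 2 PROBLEM AND FEEDBACK MODEL

The set $\mathcal K\subseteq[0,1]^d$ is compact, convex and down-closed, with diameter $D>0$ and Euclidean projection $\Pi_{\mathcal K}$. Vector inequalities and the product $\odot$ are coordinatewise. We call a function *DR* if it is continuously differentiable and its gradient is nonincreasing in every variable. Each reward $f_t$ is nonnegative and DR on the cube, with $\|\nabla f_t\|_2\le B$ on $\mathcal K$, where $B>0$.

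The adversary may choose $f_t$ from the past, but not from the current random draws. We assume $\mathbb Ef_t(0)<\infty$. The learner plays $p_t\in\mathcal K$ and may query only points of $\mathcal K$. Its regret is

$$\mathrm{Reg}_\alpha(T)=\mathbb E\Big[\alpha\max_{o\in\mathcal K}\sum_tf_t(o)-\sum_tf_t(p_t)\Big].$$

A DR function is concave along nonnegative directions. It remains DR after an affine substitution with nonnegative matrix. We also use two standard consequences of nonnegativity.

**Lemma 2.1.** *Let $F\ge0$ be DR on a cube, and let $Y$ be a random point of that cube.*

*(a) If $Y\ge a$ and $\mathbb EY\le a+\tau(\mathbf 1-a)$, then $\mathbb EF(Y)\ge(1-\tau)F(a)$.*

*(b) If $a$ is a vertex and $\|\mathbb EY-a\|_\infty\le\varepsilon$, then $\mathbb EF(Y)\ge(1-2\varepsilon)F(a)$.*

*Proof.* Sort the coordinates by decreasing mean and insert them one at a time. Diminishing returns and concavity give $F(Y)\ge F(0)+\sum_iY_i[F(\mathbf 1_{\le i})-F(\mathbf 1_{<i})]$. Hence $\mathbb EF(Y)\ge\int_0^1F(\mathbf 1_{\{i:\mathbb EY_i>s\}})\,ds$. Keeping $s\in(\varepsilon,1-\varepsilon)$ proves (b). For (a), rescale $[a,\mathbf 1]$ to the unit cube and keep $s>\tau$. □

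## 3 AN OPTIMAL COMPARATOR-UNIFORM FIRST-ORDER COMPARISON

We first define the threshold. We then derive a certificate in a fixed number of variables and transfer it to arbitrary dimension.

### 3.1 THE FEASIBLE THRESHOLD

**Definition 3.1.** A *test* consists of a rational vector $q\in(0,1)^k$ and a nonnegative DR function $J(u,v)$ on $[0,1]^k\times[0,1]^k$ such that

$$(1-q_j)\,\partial_{u_j}J(z,z)=q_j\,\partial_{v_j}J(z,z)\qquad(1\le j\le k,\ \ 0\le z\le q).\tag{2}$$

Taking the infimum over all $k$ and all tests with $J(\mathbf 1,0)>0$, set

$$\chi_{\rm f}=\inf\frac{\max_{0\le z\le q}J(z,z)}{J(\mathbf 1,0)}.$$

Think of $k$ blocks of coordinates, with a hidden optimum occupying a fraction $q_j$ of block $j$. Then $u_j$ and $v_j$ are the mean allocations inside and outside the optimum. The *balance* condition (2) says that a feasible gradient at $u=v$ does not distinguish the two groups.

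**Proposition 3.2.** $57/128\le\chi_{\rm f}<0.4705$.

*Proof sketch.* Chen et al. (2026, Eq. (1.1)) define $\chi$ by the same ratio over a subclass of our tests. Their Theorem 1 attains $\chi-\varepsilon$ with polynomially many cube queries, and Aggarwal & Lu (2026b) bound every such ratio by $\beta_*\approx0.47044$. Thus $\chi_{\rm f}\le\chi\le\beta_*$.

For the lower bound, write $g(z)=J(z,z)$. Appendix B constructs explicit points $R',r,Z\in[0,q]$ with

$$969\,J(\mathbf 1,0)\le495\,g(R')+1289\,g(r)+392\,g(Z).\tag{3}$$

The weights sum to $2176$, and $969/2176=57/128$. □

### 3.2 A CERTIFICATE WITH BOUNDED WEIGHTS

One additional variable $w$ will represent all very small coordinates of the state. A *pair of length $W$* consists of nonnegative DR functions $J,J^+$ on $[0,1]^{2k}\times[0,W]$ whose difference $h=J^+-J$ is nonincreasing in every variable. Let $\Omega=[0,q]\times[0,1]$. For $Z=(z,w)\in\Omega$, evaluate at $(z,z,w)$ to define

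$$g(Z)=J,\qquad\beta_0(Z)=h-\partial_wJ,\qquad\beta_j(Z)=(1-q_j)\partial_{u_j}J-q_j\partial_{v_j}J.$$

**Proposition 3.3.** *Fix rational $q\in(0,1)^k$ and $0<\varepsilon\le1/20$. There are $W>2$ and a bounded random element $(Z,\omega)\in\Omega\times\mathbb R^{k+1}$, with $\omega_0\ge0$, such that every pair of length $W$ satisfies*

$$(\chi_{\rm f}-4\varepsilon)J^+(\mathbf 1,0,0)\le\mathbb E\Big[g(Z)+\sum_{j=0}^k\omega_j\beta_j(Z)\Big].\tag{4}$$

*Proof sketch.* For a single pair, a violation of balance can be given a large weight. If there is no violation, the definition of $\chi_{\rm f}$ supplies a good point. Smoothing makes the normalized pairs a compact convex family, so one mixture of these choices works for all of them. Appendix C contains the complete proof. □

### 3.3 SCALE AVERAGING AND THE FIRST-ORDER INEQUALITY

Scalar functions below act on vectors coordinatewise.

**Theorem 3.4 (Optimal feasible comparison).** *For every $0<\alpha<\chi_{\rm f}$ there are a constant $C_\alpha>0$ and a distribution $\mathcal D_\alpha$ over pairs of step functions $\psi:[0,1]\to[0,1]$ and $a:[0,1]\to[-C_\alpha,C_\alpha]$ with the following property. Put*

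$$p(x)=\psi(x)\odot x,\qquad G(f,x)=\mathbb E[a(x)\odot\nabla f(p(x))].$$

*Then, for every $d$, every nonnegative DR function $f$, and all $x,o\in[0,1]^d$,*

$$\alpha f(o)-\mathbb Ef(p(x))\le\langle G(f,x),o-x\rangle.\tag{5}$$

*Proof.* Choose an integer $N\ge20$ such that $\varepsilon=1/N$ and $\lambda=1-\varepsilon$ satisfy $\lambda^2(\chi_{\rm f}-4\varepsilon)\ge\alpha$. Start with $k_1=1$. For $\ell=1,\dots,N$, apply Proposition 3.3 to $q=(\lambda,\lambda^2,\dots,\lambda^{k_\ell})$, obtaining $W_\ell$. Then choose $k_{\ell+1}>k_\ell$ with $\lambda^{k_{\ell+1}}W_\ell\le\varepsilon$. These choices depend only on $\alpha$.

Fix $\ell$, and partition the coordinates into

$$I_j=\{i:\lambda^j<x_i\le\lambda^{j-1}\}\quad(1\le j\le k_\ell),\qquad I_0=\{i:x_i\le\lambda^{k_{\ell+1}}\},$$

and the remaining set $\Gamma_\ell$. For $r\in\{0,1\}$ define

$$Y^r_i(u,v,w)=\begin{cases}\lambda[o_iu_j+(x_i/q_j-o_i)v_j],&i\in I_j,\ j\ge1,\\ \lambda(x_iw+o_ir),&i\in I_0,\\0,&i\in\Gamma_\ell.\end{cases}$$

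All coefficients are nonnegative, and $Y^r$ stays in the cube for $w\le W_\ell$. Therefore $J=f\circ Y^0$ and $J^+=f\circ Y^1$ are nonnegative and DR. Their difference is nonincreasing by diminishing returns, so they form a pair.

The point $p=Y^0(z,z,w)$ does not depend on $o$. It equals $\psi(x)\odot x$, where $\psi$ takes the values $\lambda z_j/q_j$, $\lambda w$ and $0$ on the three kinds of ranges. These lie in $[0,1]$ when $Z\in\Omega$. The chain rule, together with the tangent bound for $j=0$, gives

$$\beta_j(Z)=\lambda\sum_{i\in I_j}(o_i-x_i)\partial_if(p)\quad(j\ge1),\qquad\beta_0(Z)\le\lambda\sum_{i\in I_0}(o_i-x_i)\partial_if(p).$$

Let $a$ take the values $\lambda\omega_j$, $\lambda\omega_0$ and $0$ on the same ranges. Let $o^\ell$ be $o$ with its coordinates in $\Gamma_\ell$ set to zero. Since $J^+(\mathbf 1,0,0)=f(\lambda o^\ell)\ge\lambda f(o^\ell)$ and $\omega_0\ge0$, inequality (4) yields

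$$\lambda(\chi_{\rm f}-4\varepsilon)f(o^\ell)\le\mathbb E\big[f(p)+\langle a(x)\odot\nabla f(p),o-x\rangle\big].$$

The sets $\Gamma_\ell$ are disjoint. Deleting them successively and using diminishing returns shows that $\sum_\ell[f(o)-f(o^\ell)]\le f(o)$. Hence the average of $f(o^\ell)$ is at least $\lambda f(o)$. Choosing $\ell$ uniformly proves (5). Only $N$ bounded weight vectors are involved, which gives $C_\alpha$. □

## 4 THE ONE-QUERY ONLINE ALGORITHM

The same random point provides the reward and the gradient in (5). It is feasible because $0\le p(x)\le x$.

**Algorithm 1.** Set $x_1=0$ and $\eta=D/(C_\alpha B\sqrt T)$. For $t=1,\dots,T$:

1. Draw a fresh pair $(\psi_t,a_t)\sim\mathcal D_\alpha$.
2. Play $p_t=\psi_t(x_t)\odot x_t$ and observe $\nabla f_t(p_t)$.
3. Set $\widehat G_t=a_t(x_t)\odot\nabla f_t(p_t)$ and $x_{t+1}=\Pi_{\mathcal K}(x_t+\eta\widehat G_t)$.

Sampling from $\mathcal D_\alpha$ means choosing an entry of a finite table and adding a smooth random shift of fixed dimension. Apart from this draw and the two oracle calls, a round takes $O_\alpha(d)$ arithmetic operations. If $\mathcal H_t$ contains the past and $f_t$, then

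$$\mathbb E[\widehat G_t\mid\mathcal H_t]=G(f_t,x_t),\qquad\mathbb E[\|\widehat G_t\|_2^2\mid\mathcal H_t]\le C_\alpha^2B^2.\tag{6}$$

## 5 ONLINE REGRET AND A MATCHING LOWER BOUND

**Theorem 5.1.** *For every $0<\alpha<\chi_{\rm f}$, and in particular for $\alpha=0.4453$, Algorithm 1 satisfies*

$$\mathrm{Reg}_\alpha(T)\le2C_\alpha DB\sqrt T$$

*against oblivious and non-anticipating adaptive adversaries.*

*Proof.* Nonexpansiveness of projection gives, pathwise and for all $o\in\mathcal K$,

$$\sum_t\langle\widehat G_t,o-x_t\rangle\le\frac{D^2}{2\eta}+\frac\eta2\sum_t\|\widehat G_t\|_2^2.$$

Put $e_t=G(f_t,x_t)-\widehat G_t$. By (5) and $\|o\|_2\le D$,

$$\alpha\max_o\sum_tf_t(o)-\sum_t\mathbb E[f_t(p_t)\mid\mathcal H_t]\le\frac{D^2}{2\eta}+\frac\eta2\sum_t\|\widehat G_t\|_2^2+D\Big\|\sum_te_t\Big\|_2-\sum_t\langle e_t,x_t\rangle.$$

By (6), the first two terms on the right have total expectation at most $C_\alpha DB\sqrt T$. The $e_t$ are martingale differences, so the last term has mean zero and $\mathbb E\|\sum_te_t\|_2^2\le TC_\alpha^2B^2$. Taking expectations proves the claim. □

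**Theorem 5.2.** *For every $\alpha>\chi_{\rm f}$ there is $c>0$ such that, for infinitely many $d$, some partition-matroid polytope $\mathcal K\subseteq[0,1]^d$ has the following property with $B=1/D$. Suppose $T\le e^{cd}$ and a randomized learner makes at most $e^{cd}$ value and gradient queries, all in $\mathcal K$. Then $\mathrm{Reg}_\alpha(T)\ge cT$ on some constant reward sequence. This holds even if queries may precede actions.*

*Proof sketch.* We modify a nearly extremal test so that, close to its feasible diagonal, it depends only on block means. Feasible queries then fail to detect a randomly hidden optimum. Appendix D gives the complete proof. □

Taking $T$ to be a large polynomial in $d$ rules out regret $\mathrm{poly}(d)\,DB\,T^{1-\gamma}$, for any $\gamma>0$, with polynomially many feasible queries.

## 6 EXTENSIONS TO STOCHASTIC GRADIENTS AND OFFLINE SPECIALIZATION

**Stochastic gradients.** Suppose the response is unbiased and has second moment at most $B_1^2$, conditionally on everything fixed before the call. Then (6) holds with $B_1$ in place of $B$. Using $B_1$ in the step size gives regret $2C_\alpha DB_1\sqrt T$. The corresponding bound of Anonymous (2026) is $O(dDB_1\sqrt T)$ at coefficient $0.4013$.

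**Corollary 6.1 (Offline threshold).** *For $0<\alpha<\chi_{\rm f}$ and $\varepsilon>0$, expected value $\alpha\,\mathrm{OPT}-\varepsilon$ is attainable with $O_\alpha(1+D^2B^2/\varepsilon^2)$ feasible gradients and projections. Every fixed ratio above $\chi_{\rm f}$ requires exponentially many feasible queries.*

*Proof.* Run Algorithm 1 on the fixed objective and output a uniformly chosen action. The second claim is Theorem 5.2 with $T=1$. □

## 7 CONCLUSION

With feasible queries, the approximation threshold is $\chi_{\rm f}$ both online and offline, and it is strictly larger than $4/9$. A single gradient at the played action approaches it with dimension-free regret.

Three matters remain open. We locate $\chi_{\rm f}$ numerically only between $0.4453$ and $0.4705$. The table behind $\mathcal D_\alpha$ comes from compactness, so we have no explicit bound on $C_\alpha$. We also do not decide the endpoint $\alpha=\chi_{\rm f}$.

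## REFERENCES

V. Aggarwal and D. Du. A $(2\sqrt3-3)$-approximation for online and offline non-monotone DR-submodular maximization. arXiv:2610.21072, 2026.

V. Aggarwal and Y. Lu. Online non-monotone DR-submodular maximization beyond $1/e$ with feasible gradient queries. arXiv:2609.02145, 2026a.

V. Aggarwal and Y. Lu. Geometry-dependent online and offline approximation for non-monotone DR-submodular maximization. arXiv:2610.00545, 2026b.

Anonymous. Online non-monotone DR-submodular maximization beyond $1/e$. Manuscript under review, 2026.

N. Buchbinder, M. Feldman, J. Naor, and R. Schwartz. Submodular maximization with cardinality constraints. *SODA*, 2014.

N. Buchbinder, M. Feldman, J. Naor, and R. Schwartz. A tight linear time (1/2)-approximation for unconstrained submodular maximization. *SIAM J. Comput.*, 2015.

C. Chekuri, J. Vondrák, and R. Zenklusen. Submodular function maximization via the multilinear relaxation and contention resolution schemes. *SIAM J. Comput.*, 2014.

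S. Chen, Y. Gao, K. Lin, X. Sun, and J. Zhang. The optimal approximation threshold for nonnegative DR-submodular maximization under down-closed convex constraints. arXiv:2612.50790, 2026.

M. Feldman, J. Naor, and R. Schwartz. A unified continuous greedy algorithm for submodular maximization. *FOCS*, 2011.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.

Y. Lu, H. Jadav, M. Pedramfar, R. Singh, and V. Aggarwal. Upper-linearizability of online non-monotone DR-submodular maximization over down-closed convex sets. *ICML*, 2026.

M. Pedramfar and V. Aggarwal. From linear to linearizable optimization: A novel framework with applications to stationary and non-stationary DR-submodular optimization. *NeurIPS*, 2024.

J. Vondrák. Symmetry and approximability of submodular maximization problems. *SIAM J. Comput.*, 2013.

M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

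## A ADDITIONAL RELATED WORK

**Structural inequalities.** Lemma 2.1(a) is the continuous form of a sampling lemma of Buchbinder et al. (2014). Lemma B.1(a) is the tangent argument behind fractional local search (Chekuri et al., 2014). Lemma B.1(b) adapts double greedy (Buchbinder et al., 2015) and the chain comparison of Aggarwal & Lu (2026b). Running that comparison inside a feasible box is the idea behind the $0.4013$ guarantee. The weighted path integration in Appendix B.3 is related to measured continuous greedy (Feldman et al., 2011).

**Lower bounds and the reduction.** Appendix D follows the symmetry-gap method of Vondrák (2013), in the first-order form of Chen et al. (2026), with an extra cutoff for the feasible region. Chen et al. also use random scalar functions shared by all coordinates. The passage from comparisons to regret follows Pedramfar & Aggarwal (2024) and Zinkevich (2003). The martingale step is that of Anonymous (2026).

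## B COMPLETE PROOF OF THE 57/128 BOUND

Fix a test $(q,J)$. Notation in this appendix is local, and all vector arithmetic is coordinatewise. Put $g(z)=J(z,z)$, and call $y(u,v)=qu+(1-q)v$ the *position* of $(u,v)$. Condition (2) says that

$$\nabla_uJ(z,z)=q\nabla g(z),\qquad\nabla_vJ(z,z)=(1-q)\nabla g(z)\qquad(0\le z\le q).\tag{7}$$

We work with finite measures on $[0,1]^{2k}$. The *value* and *total position* of a measure are its integrals of $J$ and $y$.

### B.1 REARRANGEMENTS THAT DO NOT DECREASE VALUE

**Lemma B.1.**

*(a) Let $0\le z\le q$. If $\xi\ge\xi'\ge(z,z)$ or $\xi\le\xi'\le(z,z)$, then $J(\xi)-J(\xi')\le\langle\nabla g(z),y(\xi)-y(\xi')\rangle$.*

*(b) Let $0\le L\le r\le U\le q$. Move mass $m_0$ from $(L,L)$ and mass $m_1$ from $(U,L)$ to $(r,r)$. Also move any weighted family of points $\xi\ge(U,U)$ to points $\xi'$ with $(r,r)\le\xi'\le\xi$. If total position is conserved and $m_0(r-L)\ge m_1q(U-r)$, the value does not decrease.*

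*Proof.* For (a), integrate the gradient between $\xi'$ and $\xi$ and compare it with (7).

For (b), move all points linearly over $s\in[0,1]$, with $L_s$ and $U_s$ running from $L$ and $U$ to $r$. Throughout the motion,

$$(L_s,L_s)\le(U_s,L_s)\le(U_s,U_s)\le\xi_s.$$

Hence $\nabla_uJ(U_s,L_s)\le q\nabla g(L_s)$ and $\nabla_vJ(U_s,L_s)\ge(1-q)\nabla g(U_s)$. Also $\nabla J(\xi_s)\le\nabla J(U_s,U_s)$. By conservation of position, the derivative of the value is at least

$$\big\langle\nabla g(L_s)-\nabla g(U_s),\ m_0(r-L)-m_1q(U-r)\big\rangle\ge0.\qquad\square$$

We call the case $m_1=0$, $U=r$ of (b) a *transfer*. It raises one diagonal point while lowering points above it.

**Lemma B.2 (Box step).** *Let $0\le L\le r\le U\le q$ and $s_0,s_1>0$. Take three groups:*

- *mass $s_0^2$ on points at most $(L,L)$;*
- *mass $2s_0s_1+s_1^2/2$ on points at most $(U,L)$;*
- *mass $s_1^2/2$ on points at least $(U,U)$.*

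*Move the first two groups to $(r,r)$. Move each $\xi$ in the third to a point $\xi'$ with $(r,r)\le\xi'\le\xi$, whose $j$th pair is $(r_j,r_j)$ whenever $r_j<U_j$. The value does not decrease if total position is conserved and*

$$(s_0+s_1)^2(r-L)\ge(2s_0s_1q+s_1^2)(U-L).\tag{8}$$

*Condition (8) is automatic in coordinates where $r=U$.*

*Proof.* First raise group one to $(L,L)$. Raise mass $2s_0s_1$ of group two to $(U,L)$ and the rest to $(U,U)$. In each coordinate, lower group three toward $\max\{\xi',(U,U)\}$ until total position is restored.

This is possible because lowering it all the way leaves at most the original total. That follows from (8) where $r_j<U_j$, and from comparison with the final configuration where $r_j=U_j$. By Lemma B.1(a) at $z=U$, the value has not decreased.

Now apply Lemma B.1(b) with $m_0=s_0^2$ and $m_1=2s_0s_1$. Its hypothesis reads $(s_0+2s_1q)(r-L)\ge2s_1q(U-L)$. This follows from (8) and

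$$(2s_0s_1q+s_1^2)(s_0+2s_1q)-2s_1q(s_0+s_1)^2=s_0s_1^2(1-2q)^2.\qquad\square$$

### B.2 PARAMETERS AND SCALAR VERIFICATION

Define the following vectors coordinate by coordinate.

| | Small: $q\le\frac16$ | Middle: $\frac16<q\le\frac12$ | Large: $q>\frac12$ |
|---|---|---|---|
| $l$ | $\frac{220q}{949+220q}$ | $\frac{165q(1-2q)}{949-165q}$ | $0$ |
| $P$ | $l$ | $q$ | $\frac12$ |
| $t_0$ | $l$ | $1$ | $1$ |
| $t$ | $l$ | $1$ | $\min\{1,\frac7{2q}-3\}$ |
| $R$ | $l$ | $\frac{4q(1+q)+(7-6q)l}9$ | $\frac{1+q(3+t)}9$ |
| $U$ | $\frac{729l+560q}{729+560q}$ | $\frac{27l+28q}{27+28q}$ | $\frac12$ |
| $L$ | $U$ | $U$ | $0$ |
| $\Delta$ | $0$ | $\frac{U-l}{2(1-q)}$ | $0$ |
| $V$ | $U$ | $\max\{R,U-\frac{1-U}{27}\}$ | $\frac12$ |
| $b$ | $U$ | $1$ | $1$ |

For $s\in[0,1]$, put

$$R'=R+\tfrac{378}{495}q(1-b),\qquad L_s=L-(1-s)\Delta,\qquad u_s=2U-L_s+\frac{(13+14s)\Delta}{28q}.$$

In middle coordinates the definitions give

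$$27(U-l)=28q(1-U),\qquad378(1-q)\Delta=196q(1-U).\tag{9}$$

**Lemma B.3.** *In every coordinate,*

$$l\le R\le P\le q,\qquad R\le R'\le V\le U\le q,\qquad l\le L_0,\qquad U\le u_s\le1,$$

*and*

$$220\,l+560L-378\Delta+378V\le189.\tag{10}$$

*Proof.* **Large coordinates.** Here $R\le1/2$ and $u_s=1$, and (10) is an equality.

**Small coordinates.** We have $U-l=\frac{560}{729}q(1-U)$. Thus $U\le(\frac{220}{949}+\frac{560}{729})q=\frac{691820}{691821}q$. Next, $R'\le U$ because $\frac{378}{495}<\frac{560}{729}$. Since $l\le q/4$, the left side of (10) is at most $(55+938)/6<189$.

**Middle coordinates.** Put $\delta=1-2q$. Then $l\le\frac{165}{1733}\delta(1-\delta)$, so

$$l\le q\delta/5,\qquad l\le0.024,\qquad976\,l\le93\delta(1-\delta).$$

The first bound gives $l\le R$. For $q>1/6$ it also gives $27l\le q(28q-1)$, which is $U\le q$. Comparing the constant terms and the coefficients of $l$ gives $R\le U$, because

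$$(1+q)(27+28q)\le63,\qquad(7-6q)(27+28q)\le243.\tag{11}$$

Since $\Delta\le U-l$, we have $L_0\ge l$. The function $u_s\ge U$ is nondecreasing in $s$, and (9) gives $u_1=U+\frac{1-U}{2(1-q)}\le1$.

It remains to prove (10). Substituting $1-U=27(1-l)/(27+28q)$ and (9), its left side equals

$$196+\mathcal E-392U+378V,\qquad\text{where}\quad\mathcal E=976\,l-\frac{5292(1-l)\delta^2}{(27+28q)(1-q)}.$$

The denominator is at most $28$, and at most $375/16$ when $\delta\le1/4$. Therefore

$$\mathcal E\le93\delta-277\delta^2\ \text{ always},\qquad\mathcal E\le93\delta-313\delta^2\ \text{ if }\delta\le\tfrac14.$$

The first quadratic is below $6$ for $\delta\ge1/4$. The second is at most $93^2/1252<7$. Hence $\mathcal E<7$.

If $V=U-(1-U)/27$, the left side of (10) is $182+\mathcal E<189$.

If $V=R$, we need $392U-378R\ge7+\mathcal E$. By (11), the coefficient of $l$ in $392U-378R$ is nonnegative. Dropping that term and using $(41-14\delta)^{-1}\ge41^{-1}+14\delta/41^2$ gives

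$$392U-378R\ge(1-\delta)\Big[\frac{5488}{41-14\delta}-42(3-\delta)\Big]\ge(1-\delta)(7.8+87\delta).$$

Subtracting $7+93\delta-277\delta^2$ leaves $0.8-13.8\delta+190\delta^2$. This quadratic has negative discriminant and is therefore positive. □

### B.3 PROOF OF INEQUALITY (3)

Let $m(s)=729/(1+14s/13)^2$ and $d\mu=-m'(s)\,ds$ on $[0,1]$. Then

$$m(1)=169,\quad\int d\mu=560,\quad\int m\,ds=351,\quad\int(1-s)\,d\mu=378,\quad\frac m{-m'}=\frac{13+14s}{28}.$$

**Step 1: the initial measure.** Lemma 2.1(a), with $\tau=189/1158$, and (10) give

$$969J(\mathbf 1,0)\le220J(\mathbf 1,l)+\int J(\mathbf 1,L_s)\,d\mu+378J(\mathbf 1,V)+949g(0).$$

The last term was added by nonnegativity. Each remaining step can only increase the right side.

**Step 2: the first transfer.** From $(\mathbf 1,l)$, move mass $55$ to $(t_0,l)$ and mass $165$ to $(2P-l,l)$. Raise the diagonal mass $949$ from $0$ to $l$. This is a transfer, because

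$$949\,l=55q(1-t_0)+165q(1-2P+l).$$

**Step 3: the first box.** Set aside mass $729$ at $(l,l)$ and use the other $220$. Put $L'=l+t_0-t$. Concavity, diminishing returns, and Lemma 2.1(a), respectively, give

$$\begin{aligned}165[J(2P-l,l)+g(l)]&\le330J(P,l),\\55[J(t_0,l)+g(l)]&\le55[J(t,l)+J(L',l)],\\55J(t,l)&\le110J(t,P).\end{aligned}$$

We now have masses $55,330,110$ at $(L',l),(P,l),(t,P)$. Their mean position is $R$. Apply Lemma B.2 to the box $[L',P]$ with $(s_0,s_1)=\sqrt{55}\,(1,2)$, moving everything to $(R,R)$. Condition (8) becomes

$$9(R-L')-(4+4q)(P-L')\ge0.$$

The left side equals $2(1-q)l$ in middle coordinates and $2q-1$ in large coordinates with $t=1$. In every other coordinate, $L'\le P=R$. The three groups are thus replaced by $495g(R)$.

**Step 4: reusing the first box.** Raise this mass $495$ from $R$ to $R'$ while moving mass $378$ from $(\mathbf 1,V)$ to $(b,V)$. This is a transfer by the definition of $R'$ and $R'\le V\le b$. We have reached

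$$969J(\mathbf 1,0)\le495g(R')+729g(l)+\int J(\mathbf 1,L_s)\,d\mu+378J(b,V).\tag{12}$$

**Step 5: a path with decreasing mass.** Move $(\mathbf 1,L_s)$ to $(u_s,L_s)$ and raise mass $729$ from $l$ to $L_0$. This is a transfer provided that $729(L_0-l)=q\int(1-u_s)\,d\mu$. The identity is immediate in small and large coordinates. In middle coordinates it reads

$$729(U-l-\Delta)=560q(1-U)-(378q+351)\Delta,$$

which follows from (9).

Next, Lemma B.1(a) at $L_s$ gives

$$J(u_s,L_s)\le J(2U-L_s,L_s)+\frac{m(s)}{-m'(s)}\,\frac d{ds}g(L_s).$$

Integrate against $\mu$, integrate the last term by parts, and use $J(2U-L_s,L_s)+g(L_s)\le2J(U,L_s)$. The result is

$$729g(L_0)+\int J(u_s,L_s)\,d\mu\le169g(L)+2\int J(U,L_s)\,d\mu.\tag{13}$$

**Step 6: the second box.** Let $r=U$ in small and middle coordinates, and $r=\min\{\frac12,\frac{196+756q}{1681}\}$ in large ones. Call a coordinate *saturated* if $X=756q-644.5$ is positive, which forces $q>0.85$. In saturated coordinates put

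$$Z=\frac12+\frac X{14q(55-27q)},\qquad\Theta=\Theta'=\frac12+(28-27q)\Big(Z-\frac12\Big).$$

There $Z\le\frac12+\frac{111.5}{392}<q$. Also $Z\le\Theta\le1$, because $X(28-27q)<174$ while $7q(55-27q)>190$. In all other coordinates put $\Theta=U$ and $Z=\Theta'=r$.

Every coordinate satisfies $V\le U\le\Theta$ and $27(U-V)\le1-\Theta$. Lemma 2.1(a), with $\tau=14/392$, therefore gives

$$378J(b,V)\le378J(b,U)+14J(b,\Theta).\tag{14}$$

Apply Lemma B.2 to $[L,U]$ with $(s_0,s_1)=(13,28)$. The three groups have masses $169$, $1120$ and $392$ and are supplied by (13) and (14). Move $(b,U)$ to $(Z,r)$ and $(b,\Theta)$ to $(\Theta',\Theta')$. The hypotheses hold in each kind of coordinate:

- In small coordinates nothing moves.
- In middle coordinates $r=U$. Conservation is $392q(1-U)=756(1-q)\Delta$, which is (9).
- In unsaturated large coordinates the initial total position is $196+756q=1681r$. Condition (8) reduces to $196+756q\ge392+364q$, which holds for $q\ge1/2$.
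- In saturated coordinates $r=U$. Conservation is $378q(Z-\frac12)+14q(\Theta-\frac12)=X$, which holds by definition.

The last three terms of (12) are consequently at most

$$1289g(r)+378J(Z,r)+14g(\Theta').$$

Finally, $378(1-q)(Z-r)=14(\Theta'-Z)$. Lemma B.1(a) at $Z$ bounds the last two terms by $392g(Z)$. This proves (3). □

## C COMPLETE PROOF OF THE CERTIFICATE

A function with Lipschitz gradient is DR exactly when its Hessian is entrywise nonpositive almost everywhere. Hessian bounds below are meant in this sense.

### C.1 SMOOTHING ALONG THE DIAGONAL

Put $\lambda=1-\varepsilon$. Let $(\zeta,\zeta_0)$ have a smooth density compactly supported in the interior of $\varepsilon\Omega$. For $F$ on $[0,1]^{2k}\times[0,2]$, define

$$\bar F(u,v,w)=\mathbb EF(\lambda u+\zeta,\ \lambda v+\zeta,\ \lambda w+\zeta_0).$$

This formula makes sense on a neighborhood of the domain. Moreover, $\lambda Z+(\zeta,\zeta_0)\in\Omega$ whenever $Z\in\Omega$.

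**Lemma C.1.** *If $0\le F\le M$ is DR, then $\bar F$ is nonnegative and DR, and $\bar F(\mathbf 1,0,0)\ge(1-2\varepsilon)F(\mathbf 1,0,0)$. Its gradient is $O(M)$-Lipschitz. The function $\bar F(z,z,w)$ is smooth, with derivatives of each fixed order bounded by $O(M)$. The constants do not depend on $F$.*

*Proof.* Averaging preserves nonnegativity and DR, and Lemma 2.1(b) gives the value bound. Derivatives in directions of the form $(z,z,w)$ can be moved onto the density, so they are $O(M)$.

The all-ones direction has this form. Hence $\Sigma=\sum_i\partial_i\bar F$ is $O(M)$-Lipschitz along $\mathbf 1$. If $\|\xi-\xi'\|_\infty=s$ is small, monotonicity of all partial derivatives gives

$$|\partial_i\bar F(\xi)-\partial_i\bar F(\xi')|\le\partial_i\bar F(\xi-s\mathbf 1)-\partial_i\bar F(\xi+s\mathbf 1)\le\Sigma(\xi-s\mathbf 1)-\Sigma(\xi+s\mathbf 1)=O(Ms).\qquad\square$$

### C.2 TURNING A PAIR INTO A TEST

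Call a pair of length $2$ *increasing* if both functions are nondecreasing in $w$.

**Lemma C.2.** *Let $(J,J^+)$ be an increasing pair with Lipschitz gradients, and let $g(z,w)=J(z,z,w)$ be smooth. If $\beta_0\le0$ and $\beta_1=\dots=\beta_k=0$ on $\Omega$, then $\max_\Omega g\ge\chi_{\rm f}J^+(\mathbf 1,0,0)$.*

*Proof.* We build a test with one extra block. Write $\xi=(u,v)$ and $y(\xi)=q\odot u+(\mathbf 1-q)\odot v$. The function $b(\xi,w)=\partial_wg(y(\xi),w)$ is smooth and nonincreasing.

Fix $\eta>0$. Choose a smooth $m\ge0$ with $0\le m'\le1$ and $m(s)=s$ for $s\ge\eta$. For $0<\rho<1$, let $\phi(r)=r$ when $r\le0$ and $\phi(r)=\rho\tanh(r/\rho)$ otherwise. On $-\rho\le r\le1$ set

$$K(\xi,w,r)=J+r(h-\eta)+\phi(r)\,m(b-h+\eta).$$

We have $\partial_r^2K\le0$. For any other variable $i$,

$$\partial_i\partial_rK=(1-\phi'm')\,\partial_ih+\phi'm'\,\partial_ib\le0.$$

For $r\ge0$, the function $J+rh$ is a convex combination of $J$ and $J^+$. Since $r\ge-\rho$ and $|\phi|\le\rho$, the remaining Hessian entries are at most $C\rho$, where $C$ does not depend on $\rho$. Likewise $\partial_wK\ge-C\rho$ and $K\ge-\eta-C\rho$.

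At $(z,z,w,0)$ with $(z,w)\in\Omega$, the assumption $\beta_0\le0$ gives

$$K=J,\qquad\nabla_{\xi,w}K=\nabla J,\qquad\partial_rK=\partial_wK=b.\tag{15}$$

Substitute $r=u_0-\kappa w$ with $u_0\in[0,1]$. Choose first $\rho$ and then a rational $\kappa\in(0,\rho/2]$ small enough. The resulting function $\widetilde K(\xi,w,u_0)$ has all Hessian entries at most $\eta$, and satisfies $\partial_w\widetilde K\ge-\eta$ and $\widetilde K\ge-2\eta$.

To remove these errors, let $c=\min_j\min\{q_j,1-q_j\}$ and add

$$Q=\frac{2\eta}{c^2}\Big(1+2(k+3)\sigma-\frac{\sigma^2}2\Big),\qquad\sigma=\sum_jy_j(\xi)+u_0+(1-\kappa)w.$$

Every coefficient of $\sigma$ is at least $c$, and $0\le\sigma\le k+3$. Thus $\widetilde K+Q$ is nonnegative, DR, and nondecreasing in $w$.

Finally substitute $w=\tau(v_0/\kappa)$ with $v_0\in[0,1]$. Here $\tau:[0,\infty)\to[0,2]$ is $C^1$, concave, nondecreasing, and equal to the identity on $[0,1]$. The result is DR, because its derivative in $v_0$ is a product of nonnegative nonincreasing functions and its other derivatives remain nonincreasing.

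On the feasible diagonal, $u_0=v_0\le\kappa$, so $w\le1$ and $r=0$. By (15), the old blocks are balanced. The derivatives of $\widetilde K$ in the new block are $b$ and $(1-\kappa)b/\kappa$, so that block is balanced with fraction $\kappa$. The derivatives of $Q$ have the required proportions in every block.

We have constructed a test for $(q,\kappa)$. Its value at $(\mathbf 1,0)$ is at least $J^+(\mathbf 1,0,0)-\eta$, and its feasible diagonal maximum is at most $\max_\Omega g+O_q(\eta)$. Let $\eta\to0$. □

### C.3 PROOF OF PROPOSITION 3.3

**A compact family.** For a pair $\mathbf J=(J,J^+)$ of length $2$, define the linear maps

$$\mathsf S\mathbf J=(\bar J,\ \bar J+\lambda\bar h),\qquad\nu(\mathbf J)=(J+J^+)(q/2,q/2,1/2).$$

Let $M(\mathbf J)$ be the larger of the maxima of $J$ and $J^+$. A nonnegative coordinatewise concave function is, at an interior point, at least a fixed fraction of its maximum. This follows by moving one coordinate at a time, and the fraction is uniform on compact interior sets. Hence $\nu(\mathsf S\mathbf J)\ge c_1M(\mathbf J)$ for some $c_1>0$.

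Let $\mathcal C$ be the $C^1$ closure of

$$\{\mathsf S\mathbf J:\ \mathbf J\text{ increasing},\ \nu(\mathsf S\mathbf J)=1\}.$$

It is convex. By Lemma C.1 and Arzelà–Ascoli, it is compact, and its members are increasing pairs with the regularity required in Lemma C.2.

**Separation.** For $Z\in\Omega$ and $\omega$ with $\omega_0\ge0$, consider the continuous linear functional

$$\Phi_{Z,\omega}(\mathbf J)=g(Z)+\sum_j\omega_j\beta_j(Z)-(\chi_{\rm f}-\varepsilon)J^+(\mathbf 1,0,0).$$

Every member of $\mathcal C$ makes one of these functionals positive. If $\beta_0(Z)>0$ somewhere, or $\beta_j(Z)\ne0$ for some $j\ge1$, use a large weight of the appropriate sign.

Otherwise take $\omega=0$ and let $Z$ maximize $g$. This maximum is positive: if $g$ vanished on $\Omega$, then $\beta_0\le0$ would force $\nu\le0$. Lemma C.2 now gives $\Phi_{Z,0}>0$.

By compactness, finitely many functionals $\Phi_1,\dots,\Phi_n$ suffice. The image of $\mathcal C$ under $(\Phi_1,\dots,\Phi_n)$ is compact, convex, and disjoint from the nonpositive orthant. Strict separation provides a convex combination $\Phi$ of the $\Phi_i$ and $\gamma>0$ with $\Phi\ge\gamma$ on $\mathcal C$. By homogeneity,

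$$\Phi(\mathsf S\mathbf J)\ge\gamma c_1M(\mathbf J)\quad\text{for every increasing pair}.\tag{16}$$

**Removing monotonicity.** Set $W=2+1/(\gamma c_1)$. Take any pair $\mathbf J$ of length $W$, restrict it to $w\le2$, and put $\eta=M(\mathbf J)/(W-2)$. Concavity in $w$ and nonnegativity at $w=W$ show that both $w$-derivatives are at least $-\eta$ on the restricted domain.

Adding $\eta w$ to both functions therefore gives an increasing pair and does not decrease $M$. Since $\omega_0\ge0$, it increases $\Phi\circ\mathsf S$ by at most $\eta$. By (16),

$$\Phi(\mathsf S\mathbf J)\ge\gamma c_1M(\mathbf J)-\eta=0.$$

**Undoing the smoothing.** Put $Z'=\lambda Z+(\zeta,\zeta_0)\in\Omega$. The quantities $g(Z)$ and $\beta_j(Z)$ of $\mathsf S\mathbf J$ equal $\mathbb Eg(Z')$ and $\lambda\mathbb E\beta_j(Z')$ for $\mathbf J$, including $j=0$. The second function of $\mathsf S\mathbf J$ is at least $(1-3\varepsilon)J^+(\mathbf 1,0,0)$ at $(\mathbf 1,0,0)$.

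Draw $(Z,\omega)$ from the finite mixture defining $\Phi$ and output $(Z',\lambda\omega)$. Since $(1-3\varepsilon)(\chi_{\rm f}-\varepsilon)\ge\chi_{\rm f}-4\varepsilon$, this proves (4). □

## D COMPLETE PROOF OF THEOREM 5.2

**Flattening the feasible diagonal.** Choose a test with ratio below $\alpha$. Smooth it as in Lemma C.1, omitting $w$ and taking $\varepsilon$ small. Call the result $J$, with diagonal $g$. Its ratio is still below $\alpha$, and its gradient is Lipschitz. Because the shift has compact support inside $(0,\varepsilon q)$, balance now holds on $[0,q+\gamma\mathbf 1]$ for some $\gamma>0$.

Put $y=q\odot u+(\mathbf 1-q)\odot v$, $\rho=\|u-v\|_2$, and $H(u,v)=g(y)-J(u,v)$. When $y\le q+\gamma\mathbf 1$, both $H$ and $\nabla H$ vanish at $(y,y)$. In that region, $H=O(\rho^2)$ and $\nabla H=O(\rho)$.

Choose two smooth cutoffs with values in $[0,1]$. The first, $\theta(y)$, equals $1$ near $[0,q]$ and vanishes unless $y\le q+\gamma\mathbf 1$. The second, $\Psi$, equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. For large $L$ let

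$$\varphi=\theta(y)\,\Psi(-L^{-1}\log\rho),$$

with $\varphi=\theta(y)$ at $\rho=0$. On its support $\rho\le e^{-L}$, so $\nabla\varphi=O(1/(L\rho))$ and $\nabla^2\varphi=O(1/(L\rho^2))$. Consequently,

$$\nabla^2(J+\varphi H)=(1-\varphi)\nabla^2J+\varphi\,\nabla^2(g\circ y)+O(1/L).$$

The first two terms are entrywise nonpositive. For a large constant $C$ independent of $L$, set

$$Q(y)=\frac CL\Big[k^2-\Big(\sum_jy_j\Big)^2\Big],\qquad J_*=J+\varphi H+Q(y),\qquad g_*=g+Q.$$

Then $J_*$ and $g_*$ are nonnegative and DR. The functions $J_*$ and $g_*\circ y$ agree in value and gradient whenever $y\le q$ and $\rho<e^{-2L}$. Fix $L$ large enough that

$$\delta:=\alpha J_*(\mathbf 1,0)-\max_{[0,q]}g_*>0.$$

**Hiding the optimum.** Take $k$ blocks of size $m$, with every $q_jm$ an integer, so that $d=km$. Let $\mathcal K$ consist of the points $p$ of the cube whose vector of block means $y(p)$ is at most $q$. Mark a uniformly random set of $q_jm$ coordinates in block $j$. Write $u(p)$ and $v(p)$ for the marked and unmarked means, and define

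$$f(p)=J_*(u(p),v(p)),\qquad f^0(p)=g_*(y(p)).$$

Both functions are nonnegative and DR, with gradient norm $O(m^{-1/2})$, while $D=O(m^{1/2})$. The indicator of the marks is feasible and has $f$-value $J_*(\mathbf 1,0)$.

For fixed $p$, Hoeffding's (1963) inequality for sampling without replacement gives $\Pr[|u_j-y_j|\ge s]\le2e^{-2q_jms^2}$. Since $u_j-v_j=(u_j-y_j)/(1-q_j)$, a fixed feasible point distinguishes $f$ from $f^0$ with probability at most $2ke^{-c'm}$, for some $c'>0$.

Run the learner on $f^0$. Its queries and actions, at most $2e^{cd}$ points in all, are feasible and independent of the marks. With probability at least $1-4ke^{cd-c'm}$, none of them distinguishes the two functions. On that event, the run on $f$ with the same random bits is identical, and every reward is at most $\max_{[0,q]}g_*$.

Averaged over the marks, the regret on the constant sequence $f$ is therefore at least

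$$T\big(\delta-4ke^{cd-c'm}\max J_*\big)\ge\delta T/2$$

when $c<c'/k$ and $m$ is large. Some fixed choice of marks attains this bound. Multiply the objectives by a constant so that their gradients have norm at most $1/D$, and decrease $c$ if necessary. □
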